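# Infinite-Horizon Linear-Quadratic Difference Games with Coupled Affine Inequality Constraints: A Direct Proof of Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note gives a short proof of Mohapatra's sufficient condition for open-loop generalized Nash equilibria in infinite-horizon linear-quadratic difference games with coupled affine inequality constraints. In these games, admissible strategies are square-summable, have finite cost and drive the state to zero. The theorem states that every square-summable solution of an associated linear complementarity system yields an equilibrium. We obtain it by summing one identity, in the manner of Mangasarian. The proof requires positive semidefinite state weights and positive definite own-control weights, and uses no Riccati equation, stabilizability or detectability. When the coupled Riccati equations have a stabilizing solution, we also recover the reduction to a finite linear complementarity problem with a tail feasibility check, after correcting a sign in its data. An example shows that the correction is needed.

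**Index Terms**—Difference games; infinite horizon; coupled inequality constraints; open-loop generalized Nash equilibrium; sufficient conditions

## I. Introduction

In a dynamic game, several players steer a common state, each with a separate objective [1]. If the actions available to one player depend on what the others do, the appropriate solution concept is the generalized Nash equilibrium [2]. For linear-quadratic (LQ) difference games with affine constraints, the first-order conditions for an open-loop generalized Nash equilibrium (OL-GNE) form a linear complementarity system (LCS). On an infinite horizon this system has no terminal condition, and one must decide which of its solutions are equilibria.

The unconstrained infinite-horizon problem is treated in [3], and the constrained finite-horizon problem in [4]. In [5], constrained infinite-horizon equilibria are built from a finite-horizon variational inequality followed by an unconstrained tail. Mohapatra [6, Theorem 4] proved that square-summable solutions of the LCS yield equilibria, assuming convex costs, stabilizability, detectability and a positive definite stabilizing Riccati solution for each player. That proof passes through four summability lemmas, a five-step verification with a quadratic value function, a second LCS, and an equivalence theorem for the two systems. We know of no other proof of this theorem in the literature.

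An older route to sufficiency, due to Mangasarian [7], compares two trajectories directly by convexity and the costate equation. Discrete-time sufficient conditions appear in [8] for bounded processes, in [9] for problems with a constraint at infinity, and in [10, Theorem 3.3] for finite horizons with inequality constraints. Closest to our argument, Salizzoni, Hall, Nortmann and Kamgarpour [11, Section 2.2] observe that convexity and summation by parts verify the equilibrium of an unconstrained LQ game given by a stabilizing solution of the coupled Riccati equations. The boundary term vanishes there because the costate and the state deviation tend to zero. We use this classical technique and claim no novelty for it.

*Contributions:* First, we show that one telescoping identity replaces the entire chain of results leading to [6, Theorem 4]; see Theorem 1. Of the standing assumptions in [6], only $Q^i\succeq0$ and $R^{ii}\succ0$ are retained. The proof has no auxiliary lemma, and it gives the exact cost of each admissible deviation. The Riccati form of the result, [6, Theorem 2], follows by substitution; see Corollary 1.

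Second, assuming a stabilizing solution of the coupled Riccati equations, we deduce the finite-dimensional criteria [6, Theorems 5 and 6], the latter with a necessary sign correction; see Theorems 2 and 3. This note concerns sufficiency only, and the necessity of the LCS is neither used nor claimed.

Section II describes the game, and Section III contains the complete proof of the main theorem. Section IV derives the finite-dimensional criteria, Section V works out an example, and Section VI concludes.

*Notation:* A prime denotes transposition and $\mathbb N_0=\{0,1,\dots\}$. We write $\mathrm{col}$ for vertical stacking, $\oplus$ for a block diagonal matrix, $\otimes$ for the Kronecker product and $\ell^2$ for the square-summable sequences. Vector inequalities are componentwise, and $0\le a\perp b\ge0$ means $a\ge0$, $b\ge0$ and $a'b=0$.

## II. Infinite-Horizon Difference Games with Coupled Constraints

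We use the model of [6]. The players are indexed by $\mathsf N=\{1,\dots,N\}$, and player $i$ chooses a sequence $\mathsf u^i=(u^i_k)_{k\in\mathbb N_0}$ in $\mathbb R^{m_i}$. The sequences of the other players are collected in $\mathsf u^{-i}$. For a given $x_0\in\mathbb R^n$, the dynamics, the constraints and the cost to be minimized by player $i$ are

$$x_{k+1}=Ax_k+\sum_{j\in\mathsf N}B^ju^j_k,\tag{1a}$$

$$s^i_k:=M^ix_k+\sum_{j\in\mathsf N}N^{ij}u^j_k+r^i\ge0,\tag{1b}$$

$$J^i(\mathsf u^i,\mathsf u^{-i})=\sum_{k=0}^\infty g^i_k,\qquad g^i_k:=\tfrac12x_k'Q^ix_k+\tfrac12\sum_{j\in\mathsf N}u_k^{j\prime}R^{ij}u^j_k.\tag{1c}$$

The slack $s^i_k$ lies in $\mathbb R^{c_i}$, and $Q^i$ and $R^{ii}$ are symmetric.

## III. Open-Loop Generalized Nash Equilibrium

We impose one assumption on the data, namely item (ii) of [6, Assumption 1].

**Assumption 1.** $Q^i\succeq0$ and $R^{ii}\succ0$ for every $i\in\mathsf N$.

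For square-summable controls, the control terms in (1c) are absolutely summable and the state terms are nonnegative. Hence $J^i$ is well defined in $(-\infty,\infty]$.

Given $\mathsf u^{-i}\in\ell^2$, the admissible set $\mathsf U^i(\mathsf u^{-i};x_0)$ consists of those $\mathsf u^i\in\ell^2$ for which (1b) holds for all players at all times, $J^i<\infty$, and $x_k\to0$. This is the admissible set of [6, (6b)].

**Definition 1.** A profile $\mathsf u^\star$ is an OL-GNE of (1) if, for every $i\in\mathsf N$, the strategy $\mathsf u^{i\star}$ belongs to $\mathsf U^i(\mathsf u^{-i\star};x_0)$ and minimizes $J^i(\cdot,\mathsf u^{-i\star})$ over this set.

### A. First-Order Conditions

With the controls kept as variables, the LCS of [6, (8)–(9)] is

$$x^\star_{k+1}=Ax^\star_k+\sum_{j\in\mathsf N}B^ju^{j\star}_k,\qquad x_0^\star=x_0,\tag{2a}$$

$$Q^ix^\star_k=\lambda^i_k-A'\lambda^i_{k+1}+M^{i\prime}\mu^i_k,\tag{2b}$$

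$$R^{ii}u^{i\star}_k=-B^{i\prime}\lambda^i_{k+1}+N^{ii\prime}\mu^i_k,\tag{2c}$$

$$0\le s^{i\star}_k\perp\mu^i_k\ge0,\tag{2d}$$

for $i\in\mathsf N$ and $k\in\mathbb N_0$. A star on $s^i_k$ or $g^i_k$ indicates evaluation along $(x^\star,\mathsf u^\star)$.

### B. Sufficient Conditions

Case (i) of the next theorem is [6, Theorem 4] with fewer assumptions.

**Theorem 1.** *Let Assumption 1 hold, and let $(x^\star,\mathsf u^\star,\lambda,\mu)$ solve (2). Suppose that*

*(i) $x^\star,\lambda,\mu\in\ell^2$, or, more generally,*

*(ii) $x^\star,\mathsf u^\star\in\ell^2$ and $\lambda$ is bounded.*

*Then $\mathsf u^\star$ is an OL-GNE of (1).*

*Proof.* By (2c) and $R^{ii}\succ0$, (i) implies (ii). Under (ii), all costs at $\mathsf u^\star$ are finite and $x_k^\star\to0$. The constraints hold by (2d), so each $\mathsf u^{i\star}$ is admissible.

Fix $i$ and $\mathsf u^i\in\mathsf U^i(\mathsf u^{-i\star};x_0)$. Let $x_k$, $s_k^i$ and $g_k^i$ correspond to $(\mathsf u^i,\mathsf u^{-i\star})$, and put $\xi_k=x_k-x^\star_k$ and $v_k=u^i_k-u^{i\star}_k$. Then $\xi_0=0$, $\xi_k\to0$, and

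$$\xi_{k+1}=A\xi_k+B^iv_k,\qquad s^i_k-s^{i\star}_k=M^i\xi_k+N^{ii}v_k.$$

Multiply (2b) by $\xi_k'$ and (2c) by $v_k'$, and add. Since $\mu_k^{i\prime}s_k^{i\star}=0$, we get

$$\xi_k'Q^ix^\star_k+v_k'R^{ii}u^{i\star}_k=\lambda_k^{i\prime}\xi_k-\lambda_{k+1}^{i\prime}\xi_{k+1}+\mu_k^{i\prime}s^i_k.\tag{3}$$

The difference $g^i_k-g^{i\star}_k$ equals the left side of (3) plus $\tfrac12\xi_k'Q^i\xi_k+\tfrac12v_k'R^{ii}v_k$. Summing over $k<T$ therefore gives

$$\sum_{k<T}(g^i_k-g^{i\star}_k)=-\lambda_T^{i\prime}\xi_T+\sum_{k<T}\Big(\tfrac12\xi_k'Q^i\xi_k+\tfrac12v_k'R^{ii}v_k+\mu_k^{i\prime}s^i_k\Big).$$

Every term of the last sum is nonnegative. Also $\lambda_T^{i\prime}\xi_T\to0$, because $\lambda$ is bounded and $\xi_T\to0$. Letting $T\to\infty$, we obtain

$$J^i(\mathsf u^i,\mathsf u^{-i\star})-J^i(\mathsf u^\star)=\sum_{k=0}^\infty\Big(\tfrac12\xi_k'Q^i\xi_k+\tfrac12v_k'R^{ii}v_k+\mu_k^{i\prime}s^i_k\Big)\ge0.\tag{4}$$

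Thus $\mathsf u^\star$ is an OL-GNE. ∎

**Remark 1.** The proof in [6] adds and subtracts the series $\sum_k\mu_k^{i\prime}s^i_k$, so it must first establish its convergence. This is done through detectability and an $\ell^2$ estimate for each deviating state. Above, only finite sums are rearranged, and the convergence of this series is a consequence of (4). Expanding the cost about the candidate trajectory also removes the need for a value function, and with it the Riccati equations and the second LCS.

**Remark 2.** Since $R^{ii}\succ0$, the right side of (4) vanishes only if $\mathsf u^i=\mathsf u^{i\star}$. So $\mathsf u^{i\star}$ is the unique best response to $\mathsf u^{-i\star}$.

We next recover [6, Theorem 2]. Suppose that, for each $i$, a matrix $E^i\succeq0$ satisfies the Riccati equation

$$E^i=Q^i+A'E^i(A-B^iL^i),\tag{5}$$

where $Y^i=R^{ii}+B^{i\prime}E^iB^i$ and $L^i=(Y^i)^{-1}B^{i\prime}E^iA$. The second LCS, [6, (17)], has unknowns $(x^\star,e,b,\mu)$. With $u^{i\star}_k=-L^ix^\star_k-b^i_k$ and $w^i_k=\sum_{j\ne i}B^ju^{j\star}_k$, it consists of (2a), (2d) and

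$$e^i_k=A'(e^i_{k+1}+E^iw^i_k)-A'E^iB^ib^i_k-M^{i\prime}\mu^i_k,\tag{6a}$$

$$Y^ib^i_k=B^{i\prime}(e^i_{k+1}+E^iw^i_k)-N^{ii\prime}\mu^i_k.\tag{6b}$$

**Corollary 1.** *Let Assumption 1 hold and let $E^i\succeq0$ satisfy (5) for each $i$. If (2a), (2d) and (6) have a solution with $x^\star,e,\mu\in\ell^2$, then the controls $u^{i\star}_k=-L^ix^\star_k-b^i_k$ form an OL-GNE of (1).*

*Proof.* Set $\lambda^i_k=E^ix^\star_k+e^i_k$. Then $\lambda\in\ell^2$, and (2a) gives

$$\lambda^i_{k+1}=E^i(Ax^\star_k+B^iu^{i\star}_k)+(e^i_{k+1}+E^iw^i_k).$$

Using (6) and (5), we find

$$\begin{aligned}
A'\lambda^i_{k+1}-M^{i\prime}\mu^i_k&=A'E^i(A-B^iL^i)x^\star_k+e^i_k=\lambda^i_k-Q^ix^\star_k,\\
B^{i\prime}\lambda^i_{k+1}-N^{ii\prime}\mu^i_k&=Y^i(L^ix^\star_k+b^i_k)+B^{i\prime}E^iB^iu^{i\star}_k=-R^{ii}u^{i\star}_k.
\end{aligned}$$

These are (2b) and (2c), so Theorem 1 applies. ∎

## IV. Reformulation of Sufficient Conditions

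We now apply Theorem 1 to solutions whose multipliers vanish after finitely many steps, following the construction in [6, Section IV]. Stars are omitted from here on. Let $u_k,\lambda_k,\mu_k,Q,\bar M,r$ be obtained by stacking $u_k^i,\lambda_k^i,\mu_k^i,Q^i,M^i,r^i$ over $i$, and put

$$\begin{gathered}
\bar B=[B^1\ \cdots\ B^N],\qquad \bar N=[N^{ij}]_{i,j},\qquad \mathcal A=I_N\otimes A',\\
B=\oplus_iB^i,\quad R=\oplus_iR^{ii},\quad C=\oplus_iM^i,\quad D=\oplus_iN^{ii},\quad S=\bar BR^{-1}B'.
\end{gathered}$$

Then (2) becomes

$$x_{k+1}=Ax_k+\bar Bu_k,\tag{7a}$$

$$\lambda_k=Qx_k+\mathcal A\lambda_{k+1}-C'\mu_k,\tag{7b}$$

$$u_k=R^{-1}(D'\mu_k-B'\lambda_{k+1}),\tag{7c}$$

$$0\le\bar Mx_k+\bar Nu_k+r\perp\mu_k\ge0.\tag{7d}$$

**Assumption 2.** The coupled Riccati equations have a stabilizing solution. That is, there is $P\in\mathbb R^{Nn\times n}$ such that $I+SP$ is invertible, $G^1:=(I+SP)^{-1}A$ is Schur stable, and $P=Q+\mathcal APG^1$.

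The next lemma shows that this follows from the spectral hypothesis [6, Assumption 3]. Its first step is that of [6, Lemma 5]. Its second step proves the invertibility of $I+SP$, which is assumed there.

**Lemma 1.** *Suppose that the pencil*

$$\mathbf M-z\mathbf L=\begin{bmatrix}A&0\\-Q&I\end{bmatrix}-z\begin{bmatrix}I&S\\0&\mathcal A\end{bmatrix}$$

*is regular and has exactly $n$ eigenvalues in the open unit disk, counted with multiplicity. Suppose also that its stable deflating subspace has a basis $Z=\mathrm{col}\{X,Y\}$ with $X\in\mathbb R^{n\times n}$ invertible. Then Assumption 2 holds with $P=YX^{-1}$.*

*Proof.* Since $Z$ is a basis of the stable deflating subspace, $\mathbf MZ=\mathbf LZG_s$ for a Schur stable $G_s$. With $G=XG_sX^{-1}$, this reads $A=(I+SP)G$ and $P-Q=\mathcal APG$. Consequently,

$$(\mathbf M-z\mathbf L)\begin{bmatrix}I&0\\P&I\end{bmatrix}=\begin{bmatrix}I+SP&-zS\\\mathcal AP&I-z\mathcal A\end{bmatrix}\begin{bmatrix}G-zI&0\\0&I\end{bmatrix}.$$

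The polynomial $\det(G-zI)$ accounts for all $n$ zeros of $\det(\mathbf M-z\mathbf L)$ in the disk. So the first factor on the right is nonsingular at $z=0$, where its determinant is $\det(I+SP)$. Hence $I+SP$ is invertible and $G^1=G$. ∎

Put $F^1=-R^{-1}B'PG^1$, and consider the tail condition

$$(\bar M+\bar NF^1)(G^1)^tx_K+r\ge0\qquad\text{for all }t\in\mathbb N_0.\tag{8}$$

The following result contains [6, Theorem 5], which requires strict inequality in (8).

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $K\in\mathbb N_0$. Suppose that $(x_k,\lambda_k)_{k\le K}$ and $(u_k,\mu_k)_{k<K}$ satisfy (7) for $k<K$, together with $\lambda_K=Px_K$ and (8). For $k\ge K$, set*

$$x_{k+1}=G^1x_k,\qquad\lambda_k=Px_k,\qquad u_k=F^1x_k,\qquad\mu_k=0.$$

*The resulting sequences are a square-summable solution of (7), and the controls form an OL-GNE of (1).*

*Proof.* Let $k\ge K$. Equation (7a) holds because $A+\bar BF^1=A-SPG^1=G^1$, and (7b) holds because $P=Q+\mathcal APG^1$. Equation (7c) follows from the definition of $F^1$, and (7d) from (8). All sequences decay geometrically, so Theorem 1 applies. ∎

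The first $K$ steps can be expressed through the multipliers alone. Define

$$\begin{aligned}
G^2&=-(I+SP)^{-1}S,&G^3&=(I+SP)^{-1}\bar BR^{-1}D',\\
H^1&=\mathcal A(I+PG^2),&H^2&=\mathcal APG^3-C',\\
F^2&=-R^{-1}B'(I+PG^2),&F^3&=R^{-1}(D'-B'PG^3).
\end{aligned}$$

Given $x_0$ and $\boldsymbol\mu=\mathrm{col}\{\mu_k\}_{k<K}$, set $\zeta_K=0$ and, for $k<K$,

$$\zeta_k=H^1\zeta_{k+1}+H^2\mu_k,\tag{9a}$$

$$x_{k+1}=G^1x_k+G^2\zeta_{k+1}+G^3\mu_k,\tag{9b}$$

$$u_k=F^1x_k+F^2\zeta_{k+1}+F^3\mu_k.\tag{9c}$$

Here (9a) is run backward and then (9b) forward. The outcome is linear in $(x_0,\boldsymbol\mu)$, which defines matrices $\mathsf L,\mathsf F,\mathsf q,\mathsf M$ by

$$\mathrm{col}\{u_k\}_{k<K}=\mathsf Lx_0+\mathsf F\boldsymbol\mu,\qquad\mathrm{col}\{\bar Mx_k+\bar Nu_k\}_{k<K}=\mathsf qx_0+\mathsf M\boldsymbol\mu.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $\boldsymbol\mu$ solves the linear complementarity problem*

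$$0\le\mathsf M\boldsymbol\mu+\mathsf qx_0+\mathrm{col}\{r\}_{k<K}\perp\boldsymbol\mu\ge0,\tag{10}$$

*and that the state $x_K$ given by (9) satisfies (8). Then the controls $\mathsf Lx_0+\mathsf F\boldsymbol\mu$ for $k<K$, followed by $u_k=F^1(G^1)^{k-K}x_K$ for $k\ge K$, form an OL-GNE of (1).*

*Proof.* Set $\lambda_k=Px_k+\zeta_k$ for $k\le K$, so that $\lambda_K=Px_K$. By (9b),

$$\lambda_{k+1}=PG^1x_k+(I+PG^2)\zeta_{k+1}+PG^3\mu_k,\qquad k<K.$$

With this substitution, the right side of (7b) becomes $Px_k+H^1\zeta_{k+1}+H^2\mu_k=\lambda_k$, and (7c) becomes (9c). Multiplying (9b) by $I+SP$ gives

$$x_{k+1}=Ax_k-S\lambda_{k+1}+\bar BR^{-1}D'\mu_k=Ax_k+\bar Bu_k,$$

which is (7a). Finally, (10) is (7d) for $k<K$. Theorem 2 now applies. ∎

**Remark 3.** Theorem 3 contains [6, Theorem 6], whose matrices are the solution of (9) written out, once three misprints there are corrected. Two are notational. The products $\otimes_iM^i$ and $\otimes_iN^{ii}$ should be direct sums, and the zero block in the formula for $x_K$ should have $(K-1)\sum_ic_i$ columns. The third is that $H^1$ is printed as $\mathcal A(I-PG^2)$. With that sign the conclusion can fail, as the next section shows.

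## V. Numerical Illustration

Take two players and a scalar state, with $A=B^i=Q^i=1$, $R^{ii}=4$, $R^{ij}=0$ for $j\ne i$, and $x_0=9$. Both players face the constraint $u^1_k+u^2_k+2\ge0$. With $\mathbf 1=(1,1)'$, Assumption 2 holds for $P=2\cdot\mathbf 1$, and

$$G^1=\tfrac12,\qquad G^3=-G^2=\tfrac18\mathbf 1',\qquad H^1=I-\tfrac14\mathbf 1\mathbf 1',\qquad H^2=\tfrac14\mathbf 1\mathbf 1'.$$

By (9b), equation (9c) can be written as $u_k=\tfrac14(\mu_k-2x_{k+1}\mathbf 1-\zeta_{k+1})$.

Let $K=3$ and $a\in[0,28]$, and choose $\mu_0=(a,28-a)'$, $\mu_1=(7,7)'$ and $\mu_2=(2,2)'$. Then (9) gives $\zeta_2=(1,1)'$, $\zeta_1=(4,4)'$ and

$$(x_1,x_2,x_3)=(7,5,3),\qquad u_0=\tfrac14(a-18,\,10-a)',\qquad u_1=u_2=-\mathbf 1.$$

The constraint is active for $k<3$, so (10) holds. The slack at time $3+t$ is $2-\tfrac32\,2^{-t}\ge\tfrac12$, so (8) holds strictly. By Theorem 3, each $a\in[0,28]$ gives an OL-GNE.

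This game also satisfies all the assumptions of [6]. Stabilizability and detectability are immediate, and $N^{ii}=1$. Either player can cancel the other's input and steer the state to zero, so the admissible sets are nonempty. The stabilizing solution of (5) is $E^i=(1+\sqrt{17})/2$. The pencil has determinant $(1-z)(z-\tfrac12)(z-2)$ and stable eigenvector $(1,2,2)'$.

Now use the printed sign, which gives $H^1=I+\tfrac14\mathbf 1\mathbf 1'$. Keep $\mu_1$ and $\mu_2$, and take $\mu_0=(0,30)'$. Then $\zeta_1=(5,5)'$, and the states and slacks are the same as before. So the resulting complementarity problem and the strict tail condition both hold, with $u^1_0=-\tfrac{19}4$ and $u^1_3=-\tfrac34$.

Let player 1 add $\varepsilon\in(0,\tfrac2{11})$ to $u^1_0$ and subtract it from $u^1_3$. This deviation is admissible. It raises $x_1,x_2,x_3$ by $\varepsilon$ and leaves all other states unchanged, so it changes $J^1$ by

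$$(-19+7+5+3+3)\varepsilon+\tfrac{11}2\varepsilon^2=-\varepsilon+\tfrac{11}2\varepsilon^2<0.$$

The profile obtained with the printed sign is therefore not an equilibrium.

## VI. Conclusion

When $Q^i\succeq0$ and $R^{ii}\succ0$, summing identity (3) shows that every square-summable solution of the LCS yields an OL-GNE. Complementarity gives the constraint terms the right sign, and the convergence of admissible states removes the boundary term. Riccati equations play no part in this verification. A stabilizing solution of the coupled equations serves only to construct square-summable solutions from finite data.
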